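\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\V}{\mathcal{V}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\De}{\bm{\Delta}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Bounding the Minimax Risk of Physics-Informed Linear Regression\\ through a Single Gaussian Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In physics-informed linear regression, a differential equation confines the weights to an affine variety. Koshizuka and Sato bounded the minimax risk of this model by chaining, using a covering theorem for real varieties and a stability assumption on the estimator. We give an elementary proof of their theorem that needs none of these. The estimation error is controlled, simultaneously for all true weights, by the length of one Gaussian vector, and convexity of the exponential function bounds that length. The proof takes half a page and uses only the inequalities of Cauchy--Schwarz, Jensen and Markov. It gives the original bound with constant $C=4$, for linear and nonlinear equations alike. It also shows that the stability factor and both geometric terms can be deleted from that bound.
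\end{abstract}

\section{Introduction}
Physics-informed machine learning fits a model to observations while requiring it to respect a known physical law~\citep{raissi2019,karniadakis2021}. \citet{ks2025} studied this approach for models that are linear in $d$ weights, where the law restricts the weights to an affine variety $\V\subseteq\mathbb{R}^d$. Their main result, Theorem~3.5, states that with probability at least $1-\delta$,
\begin{equation}
\label{eq:ks}
\min_{\hat{\w}}\max_{\w^*\in\V_R}\|\hat{\w}-\w^*\|_2^2
\le C\eta^{-1}\sigma M\Gamma R\left(\sqrt{\frac{d_{\V}\log(d_{\V}d)}{n}}+\sqrt{\frac{\log 2\beta}{n}}+2\sqrt{\frac{\log(2/\delta)}{n}}\right).
\end{equation}
Here $n$ is the sample size, $\sigma$ is the noise level, $M$ and $R$ bound the features and the weights, and $\eta$ is an eigenvalue bound for the design. The constant $\Gamma$ measures the stability of the estimator, while $d_{\V}$ and $\beta$ describe the dimension and the topology of $\V$.

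The original argument, however, rests on substantial machinery. It introduces a random process indexed by the variety and controls it by Dudley's entropy integral, both in expectation and in probability. The entropy is supplied by a covering theorem of \citet{zhang2023}.

To avoid this machinery, we apply the Cauchy--Schwarz inequality before taking any supremum. The noise $\eps$ influences the least-squares fit only through the vector $\Ph^\top\eps$, where $\Ph$ is the design matrix. This vector does not depend on the true weight, and the variances of its coordinates sum to at most $n\sigma^2M^2$. These two facts show that the last term of~\eqref{eq:ks} bounds the risk by itself. We thus obtain a stronger conclusion from weaker hypotheses.

\section{Related Work}
Statistical guarantees for physics-informed regression are best developed for linear equations. \citet{doumeche2024} analyzed them through the effective dimension of a kernel. \citet{doumeche2026} and \citet{gogolashvili2026} derived minimax rates when the equation holds only approximately. The last two works cite \citet{ks2025} but treat different, nonparametric problems. We know of no earlier proof of~\eqref{eq:ks} besides the original one.

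The tools used here are classical. Comparing a least-squares fit with the true parameter, and then bounding the noise term by a dual norm, is the standard route to slow rates in constrained regression; see \citet{raskutti2011} and \citet[Chapter~2]{rigollet2023}. That Euclidean bounds on features and weights lead to estimates with no explicit dimension is familiar from kernel methods~\citep{bartlett2002}. Our convexity step is the usual proof of the triangle inequality for an Orlicz norm, and sharper tail bounds for Gaussian vectors were given by \citet{laurent2000} and \citet{hsu2012}. The closest precedent is in Appendix~D of \citet{ks2025} itself. That proof starts from the same least-squares comparison, and it later uses $\mathbb{E}\|\Ph^\top\eps\|_2^2$ to bound the \emph{mean} of its process. Our contribution is the observation that $\|\Ph^\top\eps\|_2$ bounds the entire process, which makes the rest of that proof unnecessary.

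\section{Minimax Risk Analysis}
Section~\ref{sec:setup} recalls the model, and Section~\ref{sec:main} states the risk bound and compares the two proofs. Section~\ref{sec:linear} adds a complement for linear operators, on which the main theorem does not depend.

\subsection{Problem Setup}
\label{sec:setup}
We keep the notation of \citet{ks2025}. Let $\bm{\phi}=[\phi_1,\dots,\phi_d]^\top$ be a vector of basis functions, and let $x_1,\dots,x_n$ be inputs in a domain $\Omega\subseteq\mathbb{R}^m$ or on its boundary. The design matrix $\Ph\in\mathbb{R}^{n\times d}$ has rows $\bm{\phi}(x_i)^\top$. If the inputs are random, we condition on them throughout.

\paragraph{Physical constraints:}
Testing a differential operator $\mathscr{D}$ against trial functions $\psi_k$ and measures $\mu_k$ gives the affine variety
\[
\V=\Big\{\w\in\mathbb{R}^d:\ \int_\Omega \mathscr{D}[\w^\top\bm{\phi}]\,\psi_k\,\mathrm{d}\mu_k=0,\ \ k=1,\dots,K\Big\}.
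\]
The feasible set is $\V_R=\V\cap\mathbb{B}_2(R)$, where $\mathbb{B}_2(R)$ is the closed Euclidean ball of radius $R>0$ about the origin. This set is compact, and we assume it is nonempty.

\paragraph{Physics-informed linear regression (PILR):}
For a true weight $\w^*\in\V_R$, the observations and the estimator are
\begin{equation}
\label{eq:pilr}
\bm{y}=\Ph\w^*+\eps,\qquad \eps\sim\mathcal{N}(\bm{0},\sigma^2\bm{I}_n),\qquad
\hat{\w}\in\argmin_{\w\in\V_R}\|\bm{y}-\Ph\w\|_2^2 .
\end{equation}
This is the observation model of the original proof~\citep[Lemma~D.1]{ks2025}. Appendix~\ref{app:model} explains why~\eqref{eq:ks} has to be read in this model. A minimizer exists by compactness but need not be unique.

\paragraph{Minimax risk:}
The minimum in~\eqref{eq:ks} ranges over estimators, that is, functions of the data. It therefore suffices to bound the error of PILR. We do so on one event that serves every $\w^*$ and every choice of minimizer.

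\subsection{Main Theorem}
\label{sec:main}
We use two assumptions.

\begin{assumption}[Bounded features]
\label{asm:M}
There is $M>0$ such that $\|\bm{\phi}(x_i)\|_2\le M$ for $i=1,\dots,n$.
\end{assumption}

\begin{assumption}[Restricted eigenvalue]
\label{asm:eta}
There is $\eta>0$ such that $\|\Ph(\bm{u}-\bm{v})\|_2^2\ge n\eta\|\bm{u}-\bm{v}\|_2^2$ for all $\bm{u},\bm{v}\in\V_R$.
\end{assumption}

The first is Assumption~3.2 of \citet{ks2025}, required only at the sample points, where their proof applies it. The second follows from their Assumption~3.3, which imposes the same inequality on every vector of $\mathbb{B}_2(2R)$.

Their theorem has two further hypotheses. One is that $\w^*\mapsto\hat{\w}$ is $(\Gamma-1)$-Lipschitz for some $\Gamma>1$. The other is that $\V$ is $(\beta,d_{\V})$-regular: almost every affine section of codimension at most $d_{\V}$ has at most $\beta$ path components, and almost every section of higher codimension is empty. The section of codimension zero is $\V\neq\emptyset$, so $\beta\ge1$. From these two hypotheses we retain only $\Gamma\ge1$ and $\beta\ge1$. The following statement, proved in full in Appendix~\ref{app:main}, therefore contains their theorem.

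\begin{theorem}[Minimax Risk Bound]
\label{thm:main}
Let Assumptions~\ref{asm:M} and~\ref{asm:eta} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\w^*\in\V_R$ and every corresponding minimizer $\hat{\w}$ in~\eqref{eq:pilr} satisfy
\begin{equation}
\label{eq:main}
\|\hat{\w}-\w^*\|_2^2\le 8\eta^{-1}\sigma MR\sqrt{\frac{\log(2/\delta)}{n}}.
\end{equation}
On the same event, \eqref{eq:ks} holds with $C=4$ for all $\Gamma\ge1$, $\beta\ge1$ and integers $d_{\V}\ge0$, where $0\log0=0$.
\end{theorem}

\begin{proof}[Proof Sketch]
Put $\g=\Ph^\top\eps$. The first step is deterministic: since $\hat{\w}$ fits the data at least as well as $\w^*$, the Cauchy--Schwarz inequality gives $n\eta\|\hat{\w}-\w^*\|_2^2\le4R\|\g\|_2$. The second step writes $\|\g\|_2^2/\mathbb{E}\|\g\|_2^2$ as a convex combination of squares of standard Gaussian variables. Jensen's and Markov's inequalities then give $\|\g\|_2\le2\sigma M\sqrt{n\log(2/\delta)}$ with probability at least $1-\delta$.
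\end{proof}

\paragraph{How the Covering Argument Is Avoided.}
The original proof studies the process $\mathrm{x}_{\w}=\eps^\top\Ph(\w-\hat{\w})$, in which $\hat{\w}$ depends on both $\w$ and $\eps$. It estimates the increments of this process, centers it, covers $\V_R$, evaluates the entropy integral, applies Dudley's tail bound, and adds back the mean. All of these steps are replaced by the pointwise inequality $|\mathrm{x}_{\w}|\le2R\|\g\|_2$ and one exponential moment. In particular no increments occur, and they were the only reason to assume stability.

\paragraph{On the Role of $d_{\V}$ and $\beta$.}
Our proof applies to any nonempty compact subset of $\mathbb{B}_2(R)$ in place of $\V_R$, including the whole ball. Hence~\eqref{eq:ks} does not by itself show a benefit from the physical constraint. The ambient dimension is also present in its constants. Applying the original eigenvalue assumption along each coordinate axis and summing gives
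\[
n\eta d\le\sum_{i=1}^n\|\bm{\phi}(x_i)\|_2^2\le nM^2,
\]
so $M^2\ge\eta d$. That assumption also makes $\Ph$ injective and so forces $n\ge d$. Assumption~\ref{asm:eta} involves only differences of feasible weights, and it can hold when $n<d$.

\subsection{Analysis on Linear Operators}
\label{sec:linear}
If $\mathscr{D}$ is linear, then $\V$ is a linear subspace. The same two steps, applied to a different Gaussian vector, then recover the classical least-squares rate~\citep[cf.][Theorem~2.2]{rigollet2023}. In this rate the benefit of a small $d_{\V}$ is visible.

\begin{proposition}
\label{prop:linear}
Let $\V$ be a linear subspace of dimension $d_{\V}$, let Assumption~\ref{asm:eta} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\w^*\in\V_R$ and every corresponding minimizer $\hat{\w}$ satisfy
\[
\|\hat{\w}-\w^*\|_2^2\le\frac{16\,\sigma^2d_{\V}\log(2/\delta)}{\eta n}.
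\]
\end{proposition}

The proof is in Appendix~\ref{app:linear}.

\section{Conclusion}
The minimax risk bound of \citet{ks2025} follows from the optimality of the least-squares fit and one exponential moment of $\Ph^\top\eps$. This argument gives an explicit constant and dispenses with regularity of the variety and stability of the estimator. It also indicates where geometry can matter: a bound that explains the advantage of a physical constraint has to improve on~\eqref{eq:main}, which under the original assumptions holds without any such constraint.

\appendix

\section{Background on the Observation Model}
\label{app:model}
\citet{ks2025} introduce $\w^*$ as the weight of the best $L^2$ approximation to a solution $f^*$. Their proof then takes $\bm{y}=\Ph\w^*+\eps$, which sets the approximation error at the sample points to zero. Without this convention, \eqref{eq:ks} can fail for every estimator.

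To see this, take $\Omega=(-1,1)$, $\mathscr{D}=\mathrm{d}^2/\mathrm{d}x^2$, the single basis function $\phi_1=1$, $R=1$, and $x_i=1/2$ for all $i$. Then $\V=\mathbb{R}$ and $M=\eta=\beta=d_{\V}=1$. For $a\in[-1,1]$, the solution $f^*(x)=a+(1-2a)x$ has best constant approximation $w^*=a$. The data $y_i=f^*(x_i)+\varepsilon_i=1/2+\varepsilon_i$ do not depend on $a$. Every estimator is therefore stable and has worst-case squared error at least $1$, whereas the right side of~\eqref{eq:ks} tends to zero as $n\to\infty$.

\section{Proof for Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Let $\g=\Ph^\top\eps$.

\textbf{Step 1:} We bound the error in terms of $\|\g\|_2$. Take any $\w^*\in\V_R$ and any minimizer $\hat{\w}$ in~\eqref{eq:pilr}, and put $\De=\hat{\w}-\w^*$. Since $\w^*$ is feasible,
\[
\|\eps-\Ph\De\|_2^2=\|\bm{y}-\Ph\hat{\w}\|_2^2\le\|\bm{y}-\Ph\w^*\|_2^2=\|\eps\|_2^2 .
\]
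Expanding the square gives $\|\Ph\De\|_2^2\le2\g^\top\De$. By Assumption~\ref{asm:eta}, the Cauchy--Schwarz inequality and $\|\De\|_2\le2R$,
\begin{equation}
\label{eq:step1}
n\eta\|\De\|_2^2\le\|\Ph\De\|_2^2\le2\g^\top\De\le4R\|\g\|_2 .
\end{equation}

\textbf{Step 2:} We bound $\|\g\|_2$. Each coordinate $g_j$ is a centered Gaussian variable with variance $s_j=\sigma^2\sum_i\phi_j(x_i)^2$, and Assumption~\ref{asm:M} gives $s:=\sum_js_j\le n\sigma^2M^2$. Coordinates with $s_j=0$ vanish almost surely and are omitted below. If none remain, then $\g=\bm{0}$ and \eqref{eq:tail} is trivial. Otherwise, convexity of the exponential function, with weights $s_j/s$, yields
\[
\mathbb{E}\exp\Big(\frac{\|\g\|_2^2}{4s}\Big)
=\mathbb{E}\exp\Big(\sum_j\frac{s_j}{s}\cdot\frac{g_j^2}{4s_j}\Big)
\le\sum_j\frac{s_j}{s}\,\mathbb{E}\exp\Big(\frac{g_j^2}{4s_j}\Big)
=\int_{\mathbb{R}}e^{z^2/4}\,\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,\mathrm{d}z=\sqrt2 .
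\]
This does not require the coordinates to be independent. By Markov's inequality,
\begin{equation}
\label{eq:tail}
\Pr\big(\|\g\|_2^2>4s\log(2/\delta)\big)\le\sqrt2\cdot\frac{\delta}{2}\le\delta .
\end{equation}

Thus $\|\g\|_2\le2\sigma M\sqrt{n\log(2/\delta)}$ on an event of probability at least $1-\delta$ that involves neither $\w^*$ nor $\hat{\w}$. Substituting this into~\eqref{eq:step1} gives~\eqref{eq:main}. With $C=4$, the last term of~\eqref{eq:ks} contributes $\Gamma$ times the right side of~\eqref{eq:main}, and the other two terms are nonnegative. Since $\Gamma\ge1$, \eqref{eq:ks} follows.
\end{proof}

\section{Proof for Proposition~\ref{prop:linear}}
\label{app:linear}
\begin{proof}
Let $\bm{P}$ be the orthogonal projection of $\mathbb{R}^n$ onto the subspace $\Ph\V$, and let $\De=\hat{\w}-\w^*\in\V$. The least-squares comparison in Step~1 gives
\[
\|\Ph\De\|_2^2\le2\eps^\top\Ph\De=2(\bm{P}\eps)^\top\Ph\De\le2\|\bm{P}\eps\|_2\|\Ph\De\|_2 .
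\]
Hence $n\eta\|\De\|_2^2\le\|\Ph\De\|_2^2\le4\|\bm{P}\eps\|_2^2$. The derivation of~\eqref{eq:tail} applies to any centered Gaussian vector whose coordinate variances sum to $s$. For $\bm{P}\eps$ we have $s=\sigma^2\operatorname{tr}\bm{P}\le\sigma^2d_{\V}$. So $\|\bm{P}\eps\|_2^2\le4\sigma^2d_{\V}\log(2/\delta)$ with probability at least $1-\delta$, which proves the claim.
\end{proof}

\end{document}
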